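# Affine Contracts under Unknown Correlation: Exact Optimality Thresholds in Distributionally Robust Principal Agent Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a principal who faces an agent of unknown type, observes a vector of outputs, and knows the mean output of each action but not its distribution. We give a necessary and sufficient condition for affine contracts to be optimal for all costs, revenues and ambiguity sets over types. The condition is the same for Bayesian and worst-case principals. When it fails, there is a profitable problem in which affine contracts earn nothing. In any dimension, the condition holds if the expected payment of each affine contract varies across actions by a factor of at most the golden ratio, and this constant is best possible. With $d$ tasks whose success probabilities lie in $[p,q]$ and whose correlation is unknown, affine contracts are optimal among monotone contracts in every problem if and only if $(1-1/d)(q-p)\le q(1-q)$. Among all contracts, the right-hand side becomes $\min\{p(1-p),q(1-q)\}$. The same thresholds govern menus of contracts.

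## 1 Introduction

A principal (she) commits to a contract. An agent (he), who knows his own technology, then takes a hidden action or declines. Zhang (2023) formulates this game with an arbitrary ambiguity set over technology types and raises two questions. How can one certify that a simple contract family is optimal without imposing structure on that set? And why do such results arise in robust models more often than in stochastic ones? We answer both questions for affine contracts in a model with vector output and ambiguous noise.

Output lies in $Y\subset\mathbb R^d$. An action $a$ has a mean output $m_a$, a cost $c_a$ to the agent, and an expected revenue $r_a$ to the principal. A type $t$ agent has a set $\mathcal A_t$ of actions. He knows the output distribution $F_a$ of each action, which we call its *noise*. The principal knows only that $F_a$ lies in a set $\mathcal F(m_a)$ of distributions with mean $m_a$. The two decision problems are

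$$\text{Principal:}\quad \sup_{w}\ V(w),\qquad V(w):=\inf_{G\in\mathcal G}\mathbb E_{t\sim G}[V_t(w)],\tag{1}$$

$$\text{Agent:}\quad \max\Big\{0,\ \max_{a\in\mathcal A_t}\ \mathbb E_{F_a}[w]-c_a\Big\}.\tag{2}$$

The principal receives $r_a-\mathbb E_{F_a}[w]$ if the agent takes $a$, and zero if he declines. $V_t(w)$ is the infimum of this payoff over all admissible $(F_a)_{a\in\mathcal A_t}$.

**Two Layers of Uncertainty.** The nonempty set $\mathcal G$ describes uncertainty about types, and we impose no structure on it. A problem is *Bayesian* if $\mathcal G$ is a singleton and *purely robust* if $\mathcal G$ contains all distributions. The sets $\mathcal F(m)$ describe uncertainty about noise. In the leading example, the principal knows the success probability of each of $d$ tasks but not how successes are correlated.

**On Vector Output.** For scalar output in $[0,1]$, nature can put all probability on $\{0,1\}$, which makes every contract equivalent to its chord. With two or more binary tasks, no single choice of noise has this effect (Proposition 2.1). We show that noise adapted to the contract can still have it, however many tasks there are.

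### 1.1 Relationship to the Literature

Three papers are closest to ours. Zhang (2023) bounds the optimality gap by reordering the moves of the game. He obtains optimality of affine contracts for a purely robust principal when surplus is convex and a bottleneck type exists. We adopt his unstructured ambiguity set but use none of his results. Dütting, Roughgarden and Talgam-Cohen (2019) introduce the model with known means and prove that linear contracts are optimal for scalar output. The idea of choosing noise so that a contract imitates an affine one is theirs. Zuo (2026) extends their conclusion to vector output for a single known type with a strictly convex cost. His affine contract is tangent to the concave envelope of $w$ at a point determined by the cost function, so it changes with the type. We need one affine contract that works for all types.

Dütting, Ezra, Feldman and Kesselheim (2021, 2023) extend the scalar theorem to combinatorial actions and to teams. Li and Wang (2024) show that it survives some further restrictions on the distributions. Carroll (2015), Walton and Carroll (2022), Yu and Kong (2020) and Rosenthal (2025) derive simple contracts from other forms of ambiguity. With private types and known noise, linear contracts are in general only approximately optimal (Guruganesh, Schneider and Wang, 2021; Alon, Dütting, Li and Talgam-Cohen, 2023). Carroll (2017) proves that unknown correlation makes separate screening optimal in a model without hidden actions. Our multitask results are a counterpart for moral hazard, where separation holds only up to a threshold.

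In terms of analysis, simplices are classically characterized by the Riesz decomposition property and by an affine sandwich property (Alfsen, 1971). They also underlie exactness results for affine decision rules (Bertsimas and Goyal, 2012; arXiv:2612.13389). Conditions (e) and (f) of Theorem 1 are relative versions of these two properties, and their equivalence is standard duality. Our couplings start from the elementary sum and product formulas for a matrix with given margins; see Gutmann, Kemperman, Reeds and Shepp (1991) for related marginal problems. The main work is to determine how far beyond simplices the relative properties hold.

### 1.2 Contributions

1. **An exact criterion.** Theorem 1 characterizes the environments in which affine contracts are optimal in every problem. The answer depends on the noise and not on the principal's attitude toward types.
2. **A sharp constant for all output spaces.** Theorem 2 gives a sufficient condition that does not depend on the dimension, with the golden ratio as the best constant.
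3. **Exact thresholds for multiple tasks.** Theorem 3 gives a necessary and sufficient inequality for every number of tasks. It extends to menus. When it is strict, every profitable non-affine contract is strictly outperformed.

To our knowledge, these are the first exact optimality results for affine contracts with known means, private types and output spaces other than simplices. Necessity always refers to optimality in *every* problem. Affine contracts may remain optimal in particular problems beyond the thresholds.

## 2 A Criterion for Affine Contract Optimality under General Uncertainty Structure

**Assumption 1 (Outputs and Noise).** $Y$ is compact. All mean outputs lie in a set $M\subseteq\operatorname{conv}Y$ that contains an interior point of $\operatorname{conv}Y$ in $\mathbb R^d$. For $m\in M$, the set $\mathcal F(m)$ is nonempty, convex and weakly compact. In the *mean-only model* it consists of all distributions on $Y$ with mean $m$.

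**Assumption 2 (Limited Liability).** The admissible family $\mathcal W_0$ consists either of all continuous $w:Y\to\mathbb R_+$ (*unrestricted contracts*) or of the coordinatewise nondecreasing ones (*monotone contracts*). We write $\mathcal W$ for its affine members and regard them as functions on $\mathbb R^d$.

**Assumption 3 (Types and Tie-breaking).** There are finitely many types, each with finitely many actions. Costs and revenues are arbitrary nonnegative numbers. The agent breaks ties in the principal's favor.

Revenue may be a linear function of output, but it need not be contractible, as in Holmström and Milgrom (1991).

**Definition 1.** Fix $(Y,M,\mathcal F,\mathcal W_0)$. A *problem* consists of types, their actions, and a set $\mathcal G$. Affine contracts are *optimal* in a problem if $\sup_{\mathcal W}V=\sup_{\mathcal W_0}V$. They are *universally optimal* if they are optimal in every problem.

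**Definition 2.** The lowest and highest expected payments of $w$ at $m$ are
$$\underline w(m)=\min_{F\in\mathcal F(m)}\mathbb E_F[w],\qquad \overline w(m)=\max_{F\in\mathcal F(m)}\mathbb E_F[w].$$
A *sandwich* for $w$ is an $\ell\in\mathcal W$ with $\underline w\le\ell\le\overline w$ on $M$.

**Definition 3.** A *population* is a finitely supported nonnegative measure $\mu=\sum_i a_i\delta_{x_i}$ on $M$. Its mass need not be one, and $\mu(f)$ denotes the integral of $f$. We write $\mu\preceq\nu$ if $\mu(\ell)\le\nu(\ell)$ for all $\ell\in\mathcal W$. A *realization* of $\mu$ is a measure $\hat\mu=\sum_i a_iF_i$ on $Y$ with $F_i\in\mathcal F(x_i)$.

### 2.1 General Results

**Theorem 1.** *The following are equivalent.*

- *(a) Affine contracts are universally optimal.*
- *(b) They are optimal in every Bayesian problem.*
- *(c) They are optimal in every purely robust problem.*
- *(d) In every purely robust problem in which some contract has positive payoff, some affine contract has positive payoff.*
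- *(e) Every $w\in\mathcal W_0$ has a sandwich.*
- *(f) Whenever $\mu\preceq\nu$, there are realizations with $\hat\mu(w)\le\hat\nu(w)$ for all $w\in\mathcal W_0$.*

Condition (f) says that if no affine contract pays one population more than another, then for some noise no contract does. The proof uses the following lemma.

**Lemma 1.** *If $w\in\mathcal W_0$ has no sandwich, there are populations $\mu\preceq\nu$ with $\nu(1)=1$ and $\gamma:=\mu(\underline w)-\nu(\overline w)>0$.*

*Proof.* Let $m^0\in M$ be interior to $\operatorname{conv}Y$. For finite $S\subseteq M$ containing $m^0$ and for $\varepsilon>0$, consider
$$\{\ell\in\mathcal W:\ \underline w-\varepsilon\le\ell\le\overline w+\varepsilon\text{ on }S\}.$$
These sets are compact, because a bound at $m^0$ bounds the coefficients of an affine function that is nonnegative on $Y$. They are directed downward and have empty intersection, so one of them is empty.

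For that $S$, the closure of the convex cone $\{\ell|_S:\ell\in\mathcal W\}$ misses the compact box $\prod_{m\in S}[\underline w(m),\overline w(m)]$. Hence some linear functional $\sigma\in\mathbb R^S$ is nonnegative on the cone and negative on the box. Put $\nu=\sigma^+$ and $\mu=\sigma^-$. Then $\mu\preceq\nu$, and the maximum of $\sigma$ on the box is $\nu(\overline w)-\mu(\underline w)<0$. In particular $\mu\ne0$. Since $1\in\mathcal W$, we have $\nu(1)\ge\mu(1)>0$ and can rescale. ∎

*Proof of Theorem 1.* The implications (a)⇒(b) and (a)⇒(c)⇒(d) are immediate. Four claims complete the proof.

**Claim 1: (e) implies (a).** Let $\ell$ be a sandwich for $w$. Since $\mathcal F(m_a)$ is convex, each action has an admissible $F_a$ with $\mathbb E_{F_a}[w]=\ell(m_a)$. Under this noise, every action gives both players the same payoffs under $w$ as under $\ell$. Payoffs under $\ell$ do not depend on the noise. Hence $V_t(w)\le V_t(\ell)$ for every $t$, and so $V(w)\le V(\ell)$.

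**Claim 2: (d) implies (e).** Suppose $w$ has no sandwich, and take $\mu,\nu,\gamma$ from Lemma 1. For each $m$ in the support of $\mu+\nu$, create a type with one action, of mean $m$, cost $\underline w(m)$ and revenue $\overline w(m)+\gamma/2$. Under $w$, every type accepts and yields at least $\gamma/2$, whatever the noise.

If $\ell\in\mathcal W$ had positive payoff from every type, then $\underline w\le\ell\le\overline w+\gamma/2$ on the support. This gives $\mu(\underline w)\le\mu(\ell)\le\nu(\ell)\le\nu(\overline w)+\gamma/2$, a contradiction.

**Claim 3: (b) implies (e).** Take $w,\mu,\nu,\gamma$ as before. Let $H=\max w$, let $n$ be the number of atoms of $\mu$, and choose $\varepsilon\in(0,1)$ with $\varepsilon H<(1-\varepsilon)\gamma$.

Each type has one action. With probability $1-\varepsilon$, its mean is drawn from $\nu$ and its cost is zero. With probability $\varepsilon$, its mean $m$ is a uniformly drawn atom of $\mu$ and its cost is $\underline w(m)$. Revenues are any numbers above $nH/\varepsilon$. Let $R$ be their expectation.

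Under $w$, all types accept, so
$$V(w)\ge R-(1-\varepsilon)\nu(\overline w)-\varepsilon H\ge R-H.$$
If a type of the second kind declines $\ell\in\mathcal W$, then $V(\ell)<R-H$. Otherwise $\nu(\ell)\ge\mu(\ell)\ge\mu(\underline w)=\nu(\overline w)+\gamma$. The zero-cost types accept, so
$$V(\ell)\le R-(1-\varepsilon)\big(\nu(\overline w)+\gamma\big).$$
In both cases $V(\ell)$ is below $V(w)$ by a positive margin independent of $\ell$.

**Claim 4: (e) and (f) are equivalent.** If (e) fails, the populations of Lemma 1 violate (f).

Suppose (f) fails for some $\mu\preceq\nu$. The differences $\hat\nu-\hat\mu$ form a weak\* compact convex set that misses the dual cone of $\mathcal W_0$. By separation, some continuous $w$ has a negative integral against every such difference and a nonnegative integral against every element of the dual cone. Since $\mathcal W_0$ is a closed convex cone, the bipolar theorem gives $w\in\mathcal W_0$. Thus $\nu(\overline w)<\mu(\underline w)$, which rules out a sandwich. ∎

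### 2.2 The Role of Ambiguity

By Theorem 1, replacing an expectation over types by a minimum has no effect on universal optimality. Ambiguity about noise, in contrast, is essential.

**Proposition 2.1.** *Suppose contracts are unrestricted, each $\mathcal F(m)$ is a singleton $\{F_m\}$, and $M$ contains $d+1$ affinely independent points. Affine contracts are universally optimal if and only if $\operatorname{conv}Y$ is a simplex and every $F_m$ is supported on its vertices.*

*Proof.* For sufficiency, interpolate $w$ at the vertices.

Conversely, assume (e). By adding a constant, we see that for every continuous $w$ the map $m\mapsto\mathbb E_{F_m}[w]$ agrees on $M$ with a unique affine function $\ell_w$. The map $w\mapsto\ell_w$ is linear, fixes affine functions, and preserves nonnegativity on $Y$.

For an extreme point $e$ of $\operatorname{conv}Y$, the functional $w\mapsto\ell_w(e)$ is therefore a probability measure with mean $e$, so it is $\delta_e$. Every continuous function thus agrees with an affine function on the extreme points, which must be affinely independent. Finally, if $w\ge0$ vanishes exactly at these points, then $\ell_w=0$, so each $F_m$ is supported on them. ∎

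## 3 Sharp Thresholds for Affine Contracts under Different Output Spaces

This section concerns the mean-only model, where $\underline w$ and $\overline w$ are the convex and concave envelopes of $w$.

### 3.1 General Output Spaces

Some restriction on $M$ is needed. At an extreme point of $\operatorname{conv}Y$ we have $\underline w=\overline w=w$. So if $M=\operatorname{conv}Y$, all unrestricted contracts have sandwiches only when $\operatorname{conv}Y$ is a simplex. The next theorem gives a restriction that does not tighten as the dimension grows. Let $\varphi=(1+\sqrt5)/2$.

**Theorem 2.** *Let contracts be unrestricted. If*
$$\ell(m)\le\varphi\,\ell(m')\qquad\text{for all }\ell\in\mathcal W\text{ and }m,m'\in M,\tag{3}$$
*then affine contracts are universally optimal. The statement is false with any constant larger than $\varphi$.*

*Proof.* We verify (f). Let $\mu=\sum_i a_i\delta_{x_i}\preceq\nu=\sum_j b_j\delta_{z_j}$. We may assume $\mu\neq0$ and $\nu(1)=1$. Put $\alpha=\mu(1)\le1$ and $\bar z=\sum_jb_jz_j$.

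If $\alpha<1/\varphi$, scale $\mu$ up to mass $1/\varphi$. By (3) this preserves $\mu\preceq\nu$, and the conclusion for the larger population implies it for the original one. So assume $\alpha\ge1/\varphi$.

There is a nonnegative measure $\tau$ on $Y$ with mass $1-\alpha$ and first moment $\bar z-\sum_ia_ix_i$. Indeed, if $\alpha<1$, every $\ell\in\mathcal W$ is nonnegative at $(\bar z-\sum_ia_ix_i)/(1-\alpha)$, so this point lies in $\operatorname{conv}Y$. If $\alpha=1$, adding constants shows that $\mu(\ell)\le\nu(\ell)$ for all affine $\ell$. The first moments then agree, and we take $\tau=0$.

Define
$$h_{ij}=x_i+\frac{z_j-\bar z}{\alpha}.$$
For every $\ell\in\mathcal W$, condition (3) gives
$$\alpha\,\ell(h_{ij})=\alpha\,\ell(x_i)+\ell(z_j)-\ell(\bar z)\ge(\varphi^{-2}+\varphi^{-1}-1)\,\ell(\bar z)=0.$$
Hence $h_{ij}\in\operatorname{conv}Y$. Choose a distribution $Q_{ij}$ on $Y$ with mean $h_{ij}$.

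Then $\sum_jb_jQ_{ij}$ is a distribution with mean $x_i$, and $\tau+\sum_ia_iQ_{ij}$ is a distribution with mean $z_j$. The corresponding realizations satisfy $\hat\nu=\hat\mu+\tau\ge\hat\mu$, which proves (f).

For sharpness, let $\kappa>\varphi$, $q=\kappa/(1+\kappa)$ and $p=1-q$, so that $q^2>p$. Take $Y=\{0,1\}^d$ and $M=[p,q]^d$. Every $\ell\in\mathcal W$ is a nonnegative combination of the functions $y_k$ and $1-y_k$, so it varies on $M$ by a factor of at most $q/p=\kappa$. Once $d(q^2-p)>q-p$, Claim 1 in the proof of Theorem 3 exhibits a contract with no sandwich. ∎

**Corollary 1.** *Suppose each of finitely many tasks has finitely many outcomes. For each action the principal knows only the marginal distribution on each task, and these marginals have full support. If the probability of each single-task outcome varies across all types and actions by a factor of at most $\varphi$, then additive contracts $\sum_kw_k(y_k)$ are optimal for every $\mathcal G$.*

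*Proof.* Encode the outcomes of each task as the vertices of a simplex. Means are then marginals, and affine contracts are additive contracts. By shifting constants, a nonnegative additive contract can be written with nonnegative summands. Hence (3) holds. ∎

### 3.2 Multiple Tasks with Unknown Correlation

Let $d\ge2$, $0<p<q<1$ and $\{0,1\}^d\subseteq Y\subseteq[0,1]^d$. Define
$$B=[p,q]^d,\qquad B_0=\{\lambda x:\ \lambda\in[0,1],\ x\in B\}.$$
The set $B_0$ allows effort to scale output all the way down to zero. It requires only that no mean exceed $q$, and that the means of two tasks under the same action differ by a factor of at most $q/p$.

**Theorem 3.**

*(i) Let contracts be monotone and $B\subseteq M\subseteq B_0$. Affine contracts are universally optimal if and only if*
$$\Big(1-\frac1d\Big)(q-p)\le q(1-q).\tag{4}$$

*(ii) Let contracts be unrestricted and $M=B$. Affine contracts are universally optimal if and only if*
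$$\Big(1-\frac1d\Big)(q-p)\le\min\{p(1-p),\,q(1-q)\}.\tag{5}$$

Both conditions compare the range of a task's success probability with the variance of its outcome. Condition (4) is equivalent to
$$d(q^2-p)\le q-p,\tag{6}$$
so it holds for all $d$ exactly when $q\le\sqrt p$. For example, with success probabilities in $[1/4,1/2]$, no monotone contract outperforms the best salary plus piece rates, for any number of tasks.

The proof uses two lemmas. Let $\mathcal L$ consist of the functions $y_1,\dots,y_d$ in the monotone case. In the unrestricted case, include also $1-y_1,\dots,1-y_d$. We use the convention $0/0=0$.

**Lemma 2.** *Let $M\subseteq[0,1]^d$. Condition (f) holds if, for every $x\in M$ and every finitely supported random vector $Z$ in $M$,*
$$\mathbb E\Big[\max_{f\in\mathcal L}\frac{f(x)f(Z)}{\mathbb E f(Z)}\Big]\le1.\tag{7}$$

*Proof.* Let $0\ne\mu=\sum_ia_i\delta_{x_i}\preceq\nu=\sum_jb_j\delta_{z_j}$, with positive weights. Then $\mu(f)\le\nu(f)$ for $f\in\mathcal L\cup\{1\}$. For $f\in\mathcal L$, put
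$$v^f_{ij}=\frac{a_if(x_i)\,b_jf(z_j)}{\nu(f)}.$$
This matrix has row sums $a_if(x_i)$ and column sums at most $b_jf(z_j)$.

We first find one matrix that dominates all the $v^f$. Let $\pi^0_{ij}=\max_fv^f_{ij}$. Applying (7) with $x=x_i$ and $Z\sim\nu/\nu(1)$ gives $\sum_j\pi^0_{ij}\le a_i$. Applying it with $x=z_j$ and $Z\sim\mu/\mu(1)$, and using $\mu(f)\le\nu(f)$, gives $\sum_i\pi^0_{ij}\le b_j$.

Let $a_i'$ and $b_j'$ be the slacks in these inequalities. Since $\mu(1)\le\nu(1)$, we have $\sum_ia_i'\le\sum_jb_j'$. Therefore
$$\pi_{ij}=\pi^0_{ij}+\frac{a_i'b_j'}{\sum_lb_l'}$$
has row sums $a_i$ and column sums $g_j\le b_j$. Below, $P_h$ denotes the product distribution on $\{0,1\}^d$ with mean $h$.

**Monotone contracts.** Let $h_{ij}\in[0,1]^d$ have coordinates $v^{y_k}_{ij}/\pi_{ij}$. The distribution $\sum_j(\pi_{ij}/a_i)P_{h_{ij}}$ has mean $x_i$, so
$$\hat\mu=\sum_{i,j}\pi_{ij}P_{h_{ij}}\tag{8}$$
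realizes $\mu$. For each $j$, the distribution
$$\frac1{b_j}\Big(\sum_i\pi_{ij}P_{h_{ij}}+(b_j-g_j)\delta_0\Big)$$
has mean at most $z_j$ in every coordinate. Turning zeros into ones with suitable probabilities raises its mean to $z_j$ and does not lower the expectation of a monotone contract. The resulting realization satisfies $\hat\nu(w)\ge\hat\mu(w)$ for all $w\in\mathcal W_0$.

**Unrestricted contracts.** Fix $k$, and put $U_j=b_jz_{jk}$ and $L_j=U_j-(b_j-g_j)\le U_j$. Consider matrices $v$ with $0\le v\le\pi$ and row sums $a_ix_{ik}$. One such matrix, $v^{y_k}$, has column sums at most $U_j$. Another, $\tilde v=\pi-v^{1-y_k}$, has column sums at least $L_j$.

We meet both bounds by an exchange argument in the style of Mendelsohn and Dulmage (1958). Among these matrices with column sums at most $U_j$, let $v$ minimize $\|v-\tilde v\|_1$. Suppose column $j$ sums to less than $L_j$. Then $v_{ij}<\tilde v_{ij}$ for some $i$. Since row sums agree, $v_{ij'}>\tilde v_{ij'}$ for some $j'$. Moving a small mass from $(i,j')$ to $(i,j)$ preserves all constraints and reduces the distance, a contradiction.

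We thus obtain, for each $k$, a matrix $v^k$ with column sums in $[L_j,U_j]$. Define vectors $h_{ij}$ and $h_{0j}$ in $[0,1]^d$ by
$$(h_{ij})_k=\frac{v^k_{ij}}{\pi_{ij}},\qquad (h_{0j})_k=\frac{b_jz_{jk}-\sum_iv^k_{ij}}{b_j-g_j}.$$
Again (8) realizes $\mu$. The measure $\sum_i\pi_{ij}P_{h_{ij}}+(b_j-g_j)P_{h_{0j}}$ has mass $b_j$ and first moment $b_jz_j$. Summing over $j$ gives a realization $\hat\nu\ge\hat\mu$. ∎

**Lemma 3.** *If $0<p'<q'$, the random variable $X$ takes values in $[p',q']$, and $\eta\ge0$, then*
$$\mathbb E\Big(\frac{q'X}{\mathbb EX}-\eta\Big)^+\le\frac{\big[(q'-\sqrt{\eta p'})^+\big]^2}{q'-p'}.$$

*Proof.* Let $E$ be the event $\{q'X/\mathbb EX>\eta\}$, let $u$ be its probability, and put $s=p'+(q'-p')u$. Since $\mathbb E[X1_E]\le q'u$ and $\mathbb E[X1_{E^c}]\ge p'(1-u)$, we have $\mathbb E[X1_E]/\mathbb EX\le q'u/s$. The left-hand side is therefore at most
$$u\Big(\frac{q'^2}{s}-\eta\Big)=\frac{q'^2+\eta p'-\eta s-p'q'^2/s}{q'-p'}.$$
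If $q'^2\le\eta p'$, this is nonpositive because $s\ge p'$. Otherwise use $\eta s+p'q'^2/s\ge2q'\sqrt{\eta p'}$. ∎

*Proof of Theorem 3.* We prove necessity first, and then sufficiency in three steps.

**Claim 1: Conditions (4) and (5) are necessary.** Suppose (6) fails, that is, $\bar m:=p+(q-p)/d<q^2$. Let $z_k\in B$ have $k$th coordinate $q$ and all other coordinates $p$. Let $\nu$ be uniform on $z_1,\dots,z_d$, and let $\mu=(\bar m/q)\,\delta_{(q,\dots,q)}$. For every $\ell\in\mathcal W$,
$$\nu(\ell)-\mu(\ell)=(1-\bar m/q)\,\ell(0)\ge0.$$

Consider the monotone quota contract
$$w(y)=\Big(\sum_ly_l-1\Big)^+.$$
On $[0,1]^d$ it satisfies $\sum_ly_l-1\le w(y)\le\sum_{l\ne k}y_l$ for every $k$. Hence
$$\mu(\underline w)\ge\frac{\bar m}{q}(dq-1)>d\bar m-q=(d-1)p\ge\nu(\overline w).$$
So $w$ has no sandwich, and (4) is necessary in both parts. For unrestricted contracts, the substitution $y\mapsto\mathbf 1-y$ gives the other half of (5).

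**Claim 2: Condition (4) is sufficient in (i).** We verify (7). Write $Z=\Lambda Z'$ with $\Lambda\in[0,1]$ and $Z'\in B$. The case $\mathbb E\Lambda=0$ is trivial. Otherwise, reweighting probabilities by $\Lambda/\mathbb E\Lambda$ turns the left-hand side of (7) into the same expression for $Z'$. So assume $Z\in B$.

The $k$th term in (7) is at most $S_k:=qZ_k/\mathbb EZ_k\le q^2/p$. This settles the case $q^2\le p$. If $q^2>p$, put
$$\eta=\frac p{q^2},\qquad\beta=\frac{(q-p/q)^2}{q-p}=(1-\eta)\,\frac{q^2-p}{q-p}.$$
Lemma 3 gives $\mathbb E(S_k-\eta)^+\le\beta$. By (6),
$$\mathbb E\max_kS_k\le\eta+\sum_k\mathbb E(S_k-\eta)^+\le\eta+d\beta\le1.\tag{9}$$

**Claim 3: Condition (5) is sufficient in (ii) for $d\ge3$.** Replacing $y$ by $\mathbf 1-y$ if necessary, assume $p+q\ge1$. Then $q>1/2$ and $q(1-q)\le p(1-p)$.

If $q^2\le p$, then $q-p\le q(1-q)\le p(1-p)$, which gives $(1-p)^2\le1-q$. Each term in (7) is at most $q^2/p$ or $(1-p)^2/(1-q)$, so (7) holds for every $d$.

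Now let $q^2>p$, keep $\eta$ and $\beta$, and put $S_k'=(1-p)(1-Z_k)/\mathbb E(1-Z_k)$. We show that
$$\mathbb E(S_k'-\eta)^+\le\beta.\tag{10}$$
By Lemma 3 on $[1-q,1-p]$, it suffices that $1-p-\sqrt{p(1-q)}/q\le q-p/q$. This rearranges to $(p+q)(1-q)\le\sqrt{p(1-q)}$, or
$$1-q\le\frac p{(p+q)^2}.$$
The function $s/(s+q)^2$ increases on $[0,q]$ and equals $1-q$ at $s=1-q$. Since $1-q\le p\le q$, inequality (10) follows.

The left-hand side of (7) is convex in $x$, so take $x\in\{p,q\}^d$. Task $k$ contributes two terms.

- If $x_k=q$, they are $S_k$ and $(1-q)(1-Z_k)/\mathbb E(1-Z_k)\le1-p\le q$.
- If $x_k=p$, they are $S_k'$ and $pZ_k/\mathbb EZ_k\le q$.

For $d\ge3$, condition (5) gives
$$q-p\le\tfrac32\,q(1-q)\le(1+q)\,q(1-q)=q-q^3.$$
Thus $q^3\le p$, that is, $q\le\eta$. Only the first term of each task can exceed $\eta$, and its expected excess is at most $\beta$. The bound in (9) proves (7).

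**Claim 4: Condition (5) is sufficient in (ii) for $d=2$.** As in Claim 3, we may assume $p+q\ge1$ and $q^2>p$, and (10) holds. We may also assume $Y=\{0,1\}^2$, since a sandwich for the restriction of $w$ to the vertices is a sandwich for $w$.

The indicator $1_e$ of a vertex $e$ becomes monotone after reflecting the coordinates with $e_k=0$. After this reflection, the term of task $k$ in the monotone version of (7) is at most $S_k$ or $S_k'$. By (9), (10), Lemma 2 and Theorem 1, each $1_e$ has a sandwich $\ell_e$.

Suppose $w(0,0)+w(1,1)\ge w(1,0)+w(0,1)$. Choose an affine $\ell_0$ that agrees with $w$ at $(1,0)$ and $(0,1)$ and satisfies $0\le\ell_0\le w$. This is possible because its two other values need only sum to $w(1,0)+w(0,1)$. Then
$$w=\ell_0+s\,1_{(0,0)}+s'\,1_{(1,1)},\qquad s,s'\ge0.$$
Under any distribution $F$ with mean $m$, we have $F(0,0)=1-m_1-m_2+F(1,1)$. So the expectations of the two indicators are minimized together and maximized together. Hence $\ell_0+s\,\ell_{(0,0)}+s'\ell_{(1,1)}$ is a sandwich for $w$. In the opposite case, exchange the two diagonals and use $F(1,0)=m_1-m_2+F(0,1)$. ∎

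### 3.3 Generalizations

**Menus.** Suppose the principal offers finitely many contracts. The agent, knowing his noise, chooses a contract and an action.

**Proposition 3.1.** *If affine contracts are universally optimal, then in every problem each menu is weakly outperformed, type by type, by a finite menu of affine contracts. If (4), respectively (5), fails, there is a Bayesian problem in which a single admissible contract outperforms all affine menus.*

*Proof.* Under the menu $\{w_1,\dots,w_N\}$, an action with noise $F$ is paid $\psi(F)=\max_s\mathbb E_F[w_s]$. For each mean $m$ occurring in the problem, the minimax theorem gives a convex combination $w^m$ of the $w_s$ with $\underline{w^m}(m)=\min_{\mathcal F(m)}\psi$. Let $\ell^m$ be a sandwich for $w^m$, and offer all the $\ell^m$. At each occurring mean,
$$\min_{\mathcal F(m)}\psi\le\ell^m(m)\le\max_{m'}\ell^{m'}(m)\le\max_{m'}\overline{w^{m'}}(m)\le\max_{\mathcal F(m)}\psi.$$
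Since $\psi$ is continuous and $\mathcal F(m)$ is convex, some noise makes the two menus pay the same for every action. The first assertion follows as in Claim 1 of Theorem 1.

For the second, apply the Bayesian construction in Theorem 1 to the populations in Claim 1 of Theorem 3. There $\mu$ has one atom. An affine menu accepted by the corresponding type contains an $\ell$ with $\mu(\ell)\ge\mu(\underline w)$. Every zero-cost type can also choose this $\ell$, so the same payoff bounds apply. ∎

**Strict Optimality.** Strictly inside the threshold, a profitable optimal contract must be affine.

**Proposition 3.2.** *Let $M=B$, and suppose the relevant inequality, (4) or (5), is strict. For every non-affine $w\in\mathcal W_0$ there is an $\ell\in\mathcal W$ such that $V(\ell)>V(w)$ in every problem with $V(w)>0$.*

*Proof.* By Theorem 3 for a slightly larger interval, $w$ has a sandwich $\ell$ on an open box $B'\supset B$. The functions $\overline w-\ell$ and $\ell-\underline w$ are concave and nonnegative on $B'$, so each is either positive throughout or identically zero. If both vanished, concavity would give $\overline w\le\ell\le\underline w$ on $[0,1]^d$, and so $w=\ell$.

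If $\overline w-\ell$ vanishes, then $\ell>\underline w\ge0$ on $B'$, and we multiply $\ell$ by a constant slightly below one. In either case, continuity and compactness yield $\varepsilon>0$ with $\underline w\le\ell\le\overline w-\varepsilon$ on $B$.

For a type who takes action $a$ under $\ell$, choose noise under which $w$ pays $\ell(m_a)+\varepsilon$ for $a$ and pays the same as $\ell$ for all other actions. He still takes $a$. Together with Claim 1 of Theorem 1, this gives
$$V_t(w)\le V_t(\ell)-\varepsilon\,1\{V_t(\ell)>0\}.$$
Every $G\in\mathcal G$ assigns the event $\{V_t(\ell)>0\}$ probability at least $V(\ell)/\max_tV_t(\ell)$. This bound is positive because $V(\ell)\ge V(w)>0$. ∎

**Scalar Output.** Suppose only the total $\sum_ky_k$ is contractible, and $M$ is $B$ or, in the monotone case, $B_0$. The envelopes of a contract are then symmetric. Averaging a sandwich over permutations of the tasks gives one of the form $\theta_0+\theta_1\sum_ky_k$. The quota contract and its reflection also depend only on the total. So the same thresholds determine when a single commission rate is universally optimal.

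**Unequal Tasks.** Let task $k$ have its own range $[p_k,q_k]\subset(0,1)$. If $q_k^2\le p_k$ for all $k$, every term in the monotone version of (7) is at most one, so affine contracts are universally optimal. For unrestricted contracts, it suffices to add $(1-p_k)^2\le1-q_k$.

**Infinitely Many Types and Actions.** A sandwich does not depend on the problem, and Claim 1 of Theorem 1 works action by action. The optimality conclusions of Theorems 2 and 3 therefore hold for infinite type and action sets whenever the payoffs in (1) and (2) are well defined.

## 4 The Landscape of Affine Contract Optimality

### 4.1 Comparison of Settings

| Output | Knowledge of noise | Types and costs | Affine contracts always optimal? | Reference |
|---|---|---|---|---|
| Scalar | Mean | Known type | Yes | Dütting et al. (2019) |
| Vector | Mean | Known type, strictly convex cost | Yes | Zuo (2026) |
| Vector | Distribution | Arbitrary | Only with noise on the vertices of a simplex | Proposition 2.1 |
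| Vector | Mean | Arbitrary | Yes under (3), with a sharp constant | Theorem 2 |
| $d$ tasks, monotone contracts | Means in $B_0$ | Arbitrary | If and only if (4) | Theorem 3 |
| $d$ tasks | Means in $B$ | Arbitrary | If and only if (5) | Theorem 3 |
| Scalar | Mean and a variance bound | Arbitrary | If and only if (11) | Proposition 4.1 |

*Table 1: Exact optimality of affine contracts. "Arbitrary" includes every ambiguity set $\mathcal G$.*

Zuo's theorem and ours are not nested. He restricts the agent, whereas we restrict the range of mean outputs.

### 4.2 Reinterpretations of Some Previous Results

**Known Means in Dütting et al. (2019).** Their argument uses the noise of largest variance, which is $m(1-m)$ on $[0,1]$. Theorem 1 determines how much variance is needed.

**Proposition 4.1.** *Let $Y=[0,1]$ and $M=[p,q]\subset(0,1)$. Let $\mathcal F(m)$ contain all distributions with mean $m$ and variance at most $\sigma^2(m)$. Among unrestricted contracts, affine contracts are universally optimal if and only if*
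$$\sigma^2(m)\ge\max\{m(q-m),\ (m-p)(1-m)\}\qquad\text{for all }m\in M.\tag{11}$$

*Proof.* A sandwich $\ell$ for $y^2$ has $\ell(0)\ge0$ and $\ell(q)\ge q^2$, so
$$m^2+\sigma^2(m)\ge\ell(m)\ge(m/q)\,\ell(q)\ge mq.$$
The contract $(1-y)^2$ gives the other bound by reflection.

Conversely, let $\mu\preceq\nu$. As in the proof of Theorem 2, $\nu-\mu$ has the mass and first moment of $s\delta_{y_0}$ for some $s\ge0$ and $y_0\in[0,1]$. Realize every mean on $\{0,q\}$ if $y_0\le q$, and on $\{p,1\}$ otherwise. These distributions are admissible by (11). A signed measure on two points is determined by its mass and first moment, and $y_0$ lies between the chosen points. Hence $\hat\nu-\hat\mu\ge0$. ∎

**Information Rents in Zhang (2023).** Zhang certifies exact optimality by showing that an affine contract collects the entire surplus of the worst type. Our certificates do not require full surplus extraction. For example, if two single-action types share a mean but have different costs, an affine contract accepted by the costlier type leaves a rent to the other. Theorems 2 and 3 still apply, because under suitable noise every competing contract leaves the same rents as its sandwich.

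## 5 Conclusion

Affine contracts are optimal in every problem exactly when noise can conceal every payment advantage that affine contracts cannot create. With known noise, this requires outputs on the vertices of a simplex. With unknown correlation, it holds for any number of tasks whenever success probabilities stay within an explicit range. Beyond that range, a quota contract or its reflection does strictly better in some problem, and the worst-case optimality ratio of affine contracts drops from one to zero.

### 5.1 Bringing Together Literatures

Zhang (2023) proposes studying contracts as decision rules. From that viewpoint, the scalar theorem with known means is the counterpart of the optimality of affine decision rules on a simplex. Contracting offers an additional degree of freedom: the set of mean outputs can be smaller than the set of possible outputs. Theorems 2 and 3 measure how much smaller it must be to make up for the absence of a simplex.

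### 5.2 Future Research

Three questions remain open. First, our noise depends on the contract, so the proofs do not cover lotteries over contracts, which are known to help in other robust models (Kambhampati, 2023). Second, for unequal tasks we have a sufficient condition but no closed-form necessary and sufficient one. Third, we do not know whether a small extension of the affine family, such as adding quotas, remains universally optimal beyond the thresholds.
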